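\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\tb}{\overline\tau}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bz}{\mathbf z}
\newcommand{\bff}{\mathbf f}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A short proof of the Pignotti--Tr\'elat consensus estimates for the
Cucker--Smale model with small time-varying delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pignotti and Tr\'elat proved an explicit exponential bound on the velocity
variance of the Cucker--Smale model with a small time-varying delay, for
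symmetric weights whose Fiedler number stays bounded away from zero. We obtain
this bound by squaring one triangle inequality and integrating in time, with no
Lyapunov--Krasovskii functional. The argument allows larger delays, and its rate
and constant are at least as good as the original ones. The same integration
gives their small-delay estimate for nonsymmetric weights, under their overlap
condition and with their constants.
\end{abstract}

\section{Introduction}

Alignment models describe how birds, robots or other agents can come to move
together when each of them only reacts to the others. In the model of Cucker and
Smale \cite{CS}, there are $N\ge2$ agents with positions $x_i(t)\in\R^d$ and
velocities $v_i(t)\in\R^d$, and each velocity relaxes towards a weighted average
of the others. The spread of the group is measured by
\[
X(t)=\frac1{2N^2}\sum_{i,j=1}^N|x_i(t)-x_j(t)|^2,\qquad
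V(t)=\frac1{2N^2}\sum_{i,j=1}^N|v_i(t)-v_j(t)|^2 .
\]

\begin{Definition}
A solution \emph{converges to consensus} when $X$ is bounded on $[0,+\infty)$
and $V(t)\to0$ as $t\to+\infty$.
\end{Definition}

\paragraph{The model with time-varying delays.}
Pignotti and Tr\'elat \cite{PT} let each agent see the others with a lag
$\tau(t)$. For a coupling strength $\lambda>0$, their system reads
\begin{equation}\label{model}
\boxed{
\begin{aligned}
\dot x_i(t)&=v_i(t),\\
\dot v_i(t)&=\frac\lambda N\sum_{j\ne i}\psi_{ij}(t-\tau(t))
\big(v_j(t-\tau(t))-v_i(t)\big),\qquad i=1,\dots,N,
\end{aligned}}
\end{equation}
where $\psi_{ij}(t)=\psi(|x_i(t)-x_j(t)|)$ and $\psi:[0,+\infty)\to(0,1]$ is
continuous. Throughout, the delay is a Lipschitz function such that
\begin{equation}\label{delay}
0\le\tau(t)\le\tb,\qquad |\tau'(t)|\le c<1,
\end{equation}
with $\tb>0$. In particular, $t\mapsto t-\tau(t)$ is increasing. Continuous
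initial positions and velocities are prescribed on $[-\tau(0),0]$. The estimates
of \cite{PT} involve $\dot v_i$ on that interval, so the initial velocities are
taken absolutely continuous.

\paragraph{State of the art.}
The main theorem of \cite{PT}, Theorem 2.1 there, states that
$V(t)\le Ce^{-rt}$ if the Fiedler number of the weights is bounded below and
$\tb$ is under a threshold. The threshold, $r$ and $C$ are explicit. Such a
spectral hypothesis had been used by Erban, Haskovec and Sun \cite{EHS} for a
model in which $v_i$ is delayed too. The proof in \cite{PT}, which is the only
one we know of, has four stages: an estimate of the accelerations, a separate
estimate of $\dot V$, the differentiation of a Lyapunov--Krasovskii functional
with a free weight, and the choice of this weight subject to two competing
constraints. A functional of the same kind is used in the recent paper
\cite{CHP}.

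Several later papers work with diameters and with pointwise lower bounds on the
weights. Choi and Li \cite{CL} treat small delays by a continuity argument.
Haskovec \cite{H} gives a simple proof for normalized weights by a Halanay-type
inequality. Rodriguez Cartabia \cite{RC} and Continelli \cite{Co} show that the
velocity diameter contracts over successive time windows. For slowly decaying
$\psi$, the last three papers need no smallness of the delay, and in this respect
they go further than \cite{PT} and the present note. Their rates, however, are
governed by the smallest weight instead of the Fiedler number, and their results
do not contain the estimate of \cite{PT}.

\paragraph{Framework and structure of this note.}
Let $L(t)$ be the Laplacian matrix of the weights,
\[
L_{ij}=-\frac\lambda N\psi_{ij}\quad(i\ne j),\qquad
L_{ii}=\frac\lambda N\sum_{j\ne i}\psi_{ij},
\]
and let $\mu(t)$ be its Fiedler number, that is, its least positive eigenvalue.
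The structural assumption is that, along the solution considered,
\begin{equation}\label{structural}
\mu(t)\ge\gamma>0\qquad\text{for all }t>-\tau(0).
\end{equation}
In \cite{PT} it is written for $t>0$ but applied at the times $t-\tau(t)$, so
\eqref{structural} is the hypothesis used there; see also
Section~\ref{conclusion}.

In Section \ref{sym} we prove the main theorem of \cite{PT} in a stronger form.
The idea is to estimate the single vector $\dot\bv+\lambda\bw$, where $\bw$ is
the deviation of the velocities from their mean. Its squared norm contains both
$\dot V$ and the squared accelerations. The latter come with the favourable sign,
and they absorb the effect of the delay after one integration. Thus the
accelerations need no estimate of their own, and there is no functional to design
and no parameter to choose.

The tools are classical. Squaring an evolution equation to control its time
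derivative is a familiar device in parabolic regularity theory, and the
integration is the small-gain argument for delay systems, as in \cite{KL,FS}. As
in \cite{PT}, we view \eqref{model} as a perturbation of the undelayed alignment
equation. Our contribution is the resulting inequality \eqref{key} and the proof
that it gives.

Section \ref{nonsym} treats the companion result \cite[Theorem 3.1]{PT} on
nonsymmetric weights, and Section \ref{conclusion} comments on the hypotheses. No
result from the papers cited is used in the proofs.

\section{Symmetric weights: the $L^2$ estimate}\label{sym}

\subsection{The main result}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of $(\R^d)^N$, and $\Delta$ for the
subspace of vectors whose $N$ components are equal. The orthogonal projection of
$\bv=(v_1,\dots,v_N)$ on $\Delta^\perp$ is denoted by $\bw$, so that
$w_i=v_i-\frac1N\sum_jv_j$ and $\|\bw\|^2=NV$. The operator $L$ on $(\R^d)^N$ is
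symmetric with kernel $\Delta$. By \eqref{structural} and $\psi\le1$,
\begin{equation}\label{spectrum}
\gamma\|\bz\|^2\le\langle L\bz,\bz\rangle
=\frac\lambda{2N}\sum_{i,j=1}^N\psi_{ij}|z_i-z_j|^2\le\lambda\|\bz\|^2,
\qquad \bz\in\Delta^\perp .
\end{equation}
In particular $\gamma\le\lambda$. Finally, we set
\[
\kappa=(1-c)e^{-\tb},\qquad g_2=\frac1N\|\dot\bv\|^2,\qquad
H(g)=\int_{-\tau(0)}^0e^s\int_s^0g(\sigma)\,d\sigma\,ds\quad\text{for }g\ge0.
\]

\begin{Theorem}\label{main}
Consider a solution of \eqref{model}, and assume \eqref{delay} and
\eqref{structural}. If $\tb^2e^{\tb}\le\gamma/\lambda^3$, then
\begin{equation}\label{strong}
V(t)\le\Big(V(0)+\frac{\lambda^2\tb}{\gamma\kappa}\,H(g_2)\Big)
e^{-\min\{\gamma,1\}\,t},\qquad t\ge0.
\end{equation}
In particular {\rm(\cite[Theorem 2.1]{PT})}, if
\begin{equation}\label{threshold}
\tb^2e^{\tb}<\tau_0=\frac{\gamma^2}{2\lambda^2}\,\frac{1-c}{2\lambda^2+\gamma^2},
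\end{equation}
then $V(t)\le Ce^{-rt}$ for $t\ge0$, where
\begin{equation}\label{rC}
r=\min\Big\{\gamma-\frac{4\lambda^4\tb^2}{\gamma(\kappa-2\lambda^2\tb^2)},\,1\Big\},
\qquad
C=V(0)+\frac{\lambda^2\tb}{\gamma(\kappa-2\lambda^2\tb^2)}\,H(g_2).
\end{equation}
\end{Theorem}

\begin{Remark}
Since $\sqrt{X(t)}\le\sqrt{X(0)}+\int_0^t\sqrt{V(s)}\,ds$, estimate
\eqref{strong} gives convergence to consensus whenever $H(g_2)$ is finite.
\end{Remark}

\subsection{Proof of Theorem \ref{main}}

The equation enters only through the following inequality.

\begin{Lemma}\label{square}
For almost every $t>0$,
\begin{equation}\label{key}
\dot V(t)+\gamma V(t)+\frac1\lambda\,g_2(t)
\le\frac{\lambda^2\tb}{\gamma}\int_{t-\tau(t)}^tg_2(\sigma)\,d\sigma .
\end{equation}
\end{Lemma}

\begin{proof}
Put $\bu=\bv(t-\tau(t))-\bv(t)$, and evaluate $L$ and $\psi_{ij}$ at
$t-\tau(t)$. Then \eqref{model} reads
\[
\dot\bv=-L\bw+\bff,\qquad f_i=\frac\lambda N\sum_{j\ne i}\psi_{ij}u_j .
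\]
We have $|f_i|\le\frac\lambda N\sum_j|u_j|\le\lambda\|\bu\|/\sqrt N$, hence
$\|\bff\|\le\lambda\|\bu\|$. By \eqref{spectrum}, the eigenvalues of the
symmetric operator $\lambda I-L$ on $\Delta^\perp$ lie in $[0,\lambda-\gamma]$.
Therefore
\[
\|\dot\bv+\lambda\bw\|=\|(\lambda I-L)\bw+\bff\|
\le(\lambda-\gamma)\|\bw\|+\lambda\|\bu\| .
\]
We square, using the Cauchy--Schwarz inequality with the weights
$\lambda-\gamma$ and $\gamma$, whose sum is $\lambda$:
\[
\|\dot\bv\|^2+2\lambda\langle\dot\bv,\bw\rangle+\lambda^2\|\bw\|^2
\le\lambda\Big((\lambda-\gamma)\|\bw\|^2+\frac{\lambda^2}\gamma\|\bu\|^2\Big).
\]
Here $2\langle\dot\bv,\bw\rangle=N\dot V$, because $\dot\bv-\dot\bw\in\Delta$,
and $\|\bu\|^2\le\tb\int_{t-\tau(t)}^t\|\dot\bv\|^2d\sigma$. Dividing by
$\lambda N$ gives \eqref{key}.
\end{proof}

It remains to integrate. We do so with general coefficients, for use in
Section~\ref{nonsym}.

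\begin{Lemma}\label{integrate}
Let $E\ge0$ be locally absolutely continuous on $[0,+\infty)$, and let $g\ge0$ be
measurable on $[-\tau(0),+\infty)$ and locally integrable on $[0,+\infty)$.
Suppose that
\[
\dot E(t)+aE(t)+bg(t)\le K\int_{t-\tau(t)}^tg(\sigma)\,d\sigma
\qquad\text{for almost every }t>0,
\]
where $a,b,K>0$ and $K\tb e^{\tb}\le b$. Then
$E(t)\le\big(E(0)+\frac K\kappa H(g)\big)e^{-\min\{a,1\}\,t}$ for $t\ge0$.
\end{Lemma}

\begin{proof}
Let $\rho=\min\{a,1\}$. Multiplying by $e^{\rho t}$ and integrating over $[0,T]$,
we get
\[
e^{\rho T}E(T)+b\int_0^Te^{\rho t}g(t)\,dt
\le E(0)+K\int_0^T\!\!\int_{t-\tau(t)}^te^{\rho t}g(\sigma)\,d\sigma\,dt .
\]
In the double integral, $\sigma\le t\le\sigma+\tb$. By Fubini's theorem, the part
where $\sigma\ge0$ is thus at most
$\tb e^{\tb}\int_0^Te^{\rho\sigma}g(\sigma)\,d\sigma$, and the left-hand side
absorbs it since $K\tb e^{\tb}\le b$. In the part where $\sigma<0$, substitute
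$s=t-\tau(t)\in[-\tau(0),0]$. As $e^{\rho t}\le e^t\le e^{\tb}e^s$ and
$ds\ge(1-c)\,dt$, that part is at most $H(g)/\kappa$.
\end{proof}

We can now conclude. By \eqref{model}, $g_2$ is bounded on every interval
$(0,T)$. Lemma~\ref{integrate} applied to \eqref{key}, with $a=\gamma$,
$b=1/\lambda$ and $K=\lambda^2\tb/\gamma$, is exactly the first assertion of the
theorem. For the second, note that
\[
\tau_0\le\frac{\gamma^2}{4\lambda^4}\le\frac\gamma{4\lambda^3}
\qquad\text{and}\qquad\tau_0\le\frac{1-c}{2\lambda^2}.
\]
Under \eqref{threshold}, the first bound shows that \eqref{strong} holds. The
second gives $0<\kappa-2\lambda^2\tb^2\le\kappa$, so $r\le\min\{\gamma,1\}$ and
$C$ is at least the constant in \eqref{strong}. \qed

\section{Nonsymmetric weights: the $L^\infty$ estimate}\label{nonsym}

\subsection{The main result}

We now replace the velocity equation in \eqref{model} by
\begin{equation}\label{model2}
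\dot v_i(t)=\frac\lambda N\sum_{j\ne i}a_{ij}(t-\tau(t))
\big(v_j(t-\tau(t))-v_i(t)\big),\qquad i=1,\dots,N,
\end{equation}
where the weights $a_{ij}\ge0$ are measurable and $\sum_{j\ne i}a_{ij}\le N$. As
in \cite{MT1,PT}, the diagonal entries $a_{ii}\ge0$ are defined by
$\sum_{j=1}^Na_{ij}=N$. We set
\[
d_V=\max_{i,j}|v_i-v_j|,\qquad g_\infty=\max_j|\dot v_j| .
\]

\begin{Theorem}[{\cite[Theorem 3.1]{PT}}]\label{main2}
Consider a solution of \eqref{model2}. Assume \eqref{delay}, and assume that at
all times $t>-\tau(0)$
\begin{equation}\label{structural2}
\frac1{N^2}\sum_{i,j=1}^N\min(a_{qi}a_{pj},a_{qj}a_{pi})\ge\psi^*>0,
\qquad p,q=1,\dots,N.
\end{equation}
If $\tb e^{\tb}<\frac{1-c}\lambda\,\frac{\psi^*}{\psi^*+2}$, then
$d_V(t)\le Ce^{-rt}$ for $t\ge0$, where
\[
r=\min\Big\{\lambda\Big(\psi^*-\frac{2\lambda\tb}{\kappa-\lambda\tb}\Big),\,1\Big\},
\qquad C=d_V(0)+\frac{2\lambda}{\kappa-\lambda\tb}\,H(g_\infty).
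\]
\end{Theorem}

A sum of minima is at most the minimum of the sums. Summing over $i$ in
\eqref{structural2} therefore gives
\begin{equation}\label{overlap}
\frac1N\sum_{j=1}^N\min(a_{pj},a_{qj})\ge\psi^*,\qquad p,q=1,\dots,N,
\end{equation}
and the proof uses only this consequence. It is a lower bound on Dobrushin's
ergodicity coefficient \cite{D}, a standard tool for undelayed consensus models
(see, e.g., \cite{MT2}).

\subsection{Proof of Theorem \ref{main2}}

The next two estimates appear in \cite[Lemmas 3.3 and 3.4]{PT}. With
\eqref{overlap}, they can be proved without the lemma on skew-symmetric matrices
that \cite{PT} takes from \cite{MT1}.

\begin{Lemma}\label{diam}
Let $S(t)=\int_{t-\tau(t)}^tg_\infty(\sigma)\,d\sigma$. For almost every $t>0$,
\[
g_\infty\le\lambda d_V+\lambda S,\qquad \dot d_V\le-\lambda\psi^*d_V+2\lambda S.
\]
\end{Lemma}

\begin{proof}
Evaluate the weights at $t-\tau(t)$. Since $|v_j(t-\tau(t))-v_j(t)|\le S$,
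\[
\dot v_i=\frac\lambda N\sum_{j=1}^Na_{ij}(v_j-v_i)+f_i,\qquad|f_i|\le\lambda S,
\]
which gives the first estimate. The functions $\bv$ and $d_V$ are locally
Lipschitz on $[0,+\infty)$. Fix $t>0$ at which both are differentiable and
\eqref{model2} holds. Choose $p,q$ and a unit vector $\xi$ such that the
functions $y_j=\langle\xi,v_j\rangle$ satisfy $d_V(t)=y_p(t)-y_q(t)$. Then
$y_q(t)\le y_j(t)\le y_p(t)$ for all $j$. The nonnegative function
$d_V-(y_p-y_q)$ vanishes at $t$, hence so does its derivative, and
\[
\dot d_V=\dot y_p-\dot y_q
\le-\frac\lambda N\sum_{j=1}^N\big(a_{pj}(y_p-y_j)+a_{qj}(y_j-y_q)\big)+2\lambda S .
\]
The $j$th term of the sum is at least $\min(a_{pj},a_{qj})\,d_V$, so
\eqref{overlap} gives the second estimate.
\end{proof}

The condition on the delay in Theorem \ref{main2} can be written
$2\lambda\tb<\psi^*(\kappa-\lambda\tb)$. Thus
$b=2\lambda\tb/(\kappa-\lambda\tb)$ lies in $(0,\psi^*)$. Adding $b$ times the
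first estimate of Lemma~\ref{diam} to the second, we find
\[
\dot d_V+\lambda(\psi^*-b)\,d_V+b\,g_\infty\le KS,\qquad
K=\lambda(2+b)=\frac{2\lambda\kappa}{\kappa-\lambda\tb}.
\]
Since $K\tb e^{\tb}=(1-c)b\le b$, Lemma \ref{integrate} applies and yields the
stated $r$ and $C$. \qed

\section{Conclusion and comments on the hypotheses}\label{conclusion}

Both consensus estimates of \cite{PT} follow by integrating a differential
inequality that has the accelerations on its left-hand side. For symmetric
weights this inequality comes from a single square, and it raises the admissible
value of $\tb^2e^{\tb}$ from less than $\gamma^2/(4\lambda^4)$ to
$\gamma/\lambda^3$. We do not claim that this threshold is optimal.

\paragraph{Irregular delays.}
Lemma \ref{square} does not use the bound on $\tau'$. That bound, and the cap
$\rho\le1$, served only to express the constant through $H$, as in \cite{PT}. Let
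$\tau$ be merely measurable with values in $[0,\tb]$, with data given on
$[-\tb,0]$ and $\mu(t)\ge\gamma$ for $t\ge-\tb$. Multiply \eqref{key} by
$e^{\gamma t}$, integrate, and apply Fubini's theorem to the whole double
integral. If $\tb^2e^{\gamma\tb}\le\gamma/\lambda^3$, this gives
\[
V(t)\le\Big(V(0)+\frac1\lambda\int_{-\tb}^0e^{\gamma\sigma}g_2(\sigma)\,d\sigma\Big)
e^{-\gamma t},\qquad t\ge0 .
\]

\paragraph{The structural assumption on the initial interval.}
If $\mu(t)\ge\gamma$ is known only for $t>0$, Theorem \ref{main} applies with
$\tb$ as initial time and gives the same rate with another constant. The constant
$C$ of \eqref{rC} may then fail, which is why the hypothesis of \cite{PT} must be
read as \eqref{structural}. To see this, take $N=d=2$, $\lambda=\gamma=1$ and a
constant delay $\tb$ satisfying \eqref{threshold}. Let $\psi=1$ on $[1,+\infty)$
and $\psi(0)<r/2$. On $[-\tb,0]$, where positions and velocities are prescribed
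independently, let $v_1=-v_2=(1,0)$ and $x_1(t)-x_2(t)=(0,1+t/\tb)$. The
velocities remain horizontal, so $|x_1-x_2|\ge1$ and $\mu=1$ for $t\ge0$. Yet
$C=V(0)$, while $\dot V(0^+)=-2\psi(0)V(0)>-rV(0)$.

\end{document}
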